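\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E\,}
\renewcommand{\P}{\mathbf P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Kolmogorov's theorem under conditions on projections]
{Kolmogorov's second uniform limit theorem under conditions on projections only}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider independent random vectors in a Euclidean space of any dimension.
Suppose that the orthogonal projection of each of them onto each line lies in
some interval of length $2\tau$ with probability at least $1-q$. We show that a
single infinitely divisible law approximates their sum on all convex polyhedra
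with $m$ facets, with L\'evy--Prokhorov error at most
$c_m(q+q^{1/4}\tau^{1/2}+\tau(|\log\tau|+1))$. The middle term is absent from
the known theorems, which assume concentration in balls. Here it is necessary
and sharp, even for half-spaces, when the dimension is unrestricted. For
$q=\tau\to0$ the exact worst-case rate is $\tau^{3/4}$. In the $\ell_s$-norm, a
dimension-free theorem for the polyhedral L\'evy distance holds if and only if
$1\le s\le2$.
\end{abstract}

\maketitle

\section{Introduction}
Throughout the paper $\xi_1,\dots,\xi_n$ are independent random vectors in
$\R^d$, possibly with different distributions, and
\[
 S:=\xi_1+\dots+\xi_n .
\]
We write $\mathfrak D_d$ for the class of infinitely divisible random vectors
in $\R^d$, and
\[
 Q(\xi;\tau):=\sup_{x}\P[|\xi-x|\le\tau]
\]
for the concentration function. The letters $c,C$ denote positive absolute
constants, and $c_m,\varepsilon_m$ denote positive constants depending on $m$
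only. Their values may change from line to line.

Take first $d=1$ and assume that
\begin{equation}\label{ball}
 Q(\xi_i;\tau)\ge1-p,\qquad i=1,\dots,n.
\end{equation}
Kolmogorov~\cite{K} discovered that for small $p$ and $\tau$ the sum is close
to $\mathfrak D_1$ in the L\'evy metric $L$, whatever the number and the
distributions of the summands. The rate was determined by Zaitsev and
Arak~\cite{ZA}:
\begin{equation}\label{za}
 \inf_{\eta\in\mathfrak D_1}L(S,\eta)\le C\big(p+\tau(|\log\tau|+1)\big),
\end{equation}
and the order in $p$ and $\tau$ is correct. The history of the problem is told
in~\cite{AZ}. Zaitsev~\cite{Z89} extended~\eqref{za} to multivariate
distribution functions, with a constant depending on $d$.

\section{Convex polyhedra}
G\"otze, Zaitsev and Zaporozhets~\cite{GZZ} found a form of the theorem in
which the dimension plays no role. Let $\mathcal P_m$ consist of the polyhedra
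\begin{equation}\label{poly}
 P=\{x\in\R^d:\ip x{t_j}\le b_j,\ j=1,\dots,m\},\qquad |t_j|=1 .
\end{equation}
Let $P_\lambda$ be obtained by replacing every $b_j$ with $b_j+\lambda$, and
let $P^\lambda$ be the open $\lambda$-neighborhood of $P$. Put
\begin{align*}
 L_{\lambda,m}(\xi,\eta)&:=\sup_{P\in\mathcal P_m}
 \max\big\{\P[\xi\in P]-\P[\eta\in P_\lambda],\
           \P[\eta\in P]-\P[\xi\in P_\lambda]\big\},\\
 L_m(\xi,\eta)&:=\inf\{\lambda>0:L_{\lambda,m}(\xi,\eta)\le\lambda\},
\end{align*}
and define $\pi_{\lambda,m}$ and $\pi_m$ in the same way with $P^\lambda$ in
place of $P_\lambda$. When $m=d$ and the $t_j$ are fixed to be the standard
basis vectors $e_j$, we write $L_\lambda$ instead of $L_{\lambda,m}$. It is
proved in~\cite{GZZ} that, for some $m'$ depending on $m$ only,
\begin{equation}\label{comp}
 L_{\lambda,m}\le\pi_{\lambda,m}\le L_{\lambda/2,m'},
\end{equation}
and that~\eqref{ball} implies, in any dimension,
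\begin{equation}\label{gzz}
 \inf_{\eta\in\mathfrak D_d}\pi_{\lambda,m}(S,\eta)
 \le c_m\big(p+\exp(-\varepsilon_m\lambda/\tau)\big).
\end{equation}
G\"otze and Zaitsev~\cite{GZ20} extended this to Hilbert space and to other
approximating laws, again under~\eqref{ball}.

The left-hand side of~\eqref{gzz} examines only $m$ linear functionals at a
time, whereas~\eqref{ball} restricts the length of the whole vector. The
assumption that matches the conclusion is
\begin{equation}\label{slab}
 Q(\ip{\xi_i}t;\tau)\ge1-q\qquad\text{for all }|t|=1,\quad i=1,\dots,n.
\end{equation}
In high dimension it is much weaker than~\eqref{ball}. For instance, if $J$ is
uniform on $\{1,\dots,d\}$, then $\tau\sqrt{qd}\,e_J$ satisfies~\eqref{slab} by
Chebyshev's inequality, but a ball of radius less than $\tau\sqrt{qd/2}$
carries at most $1/d$ of its mass.

Under~\eqref{slab} one can apply~\eqref{gzz} in each $m$-dimensional subspace,
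but the approximating law then depends on the subspace. Such laws cannot be
glued together automatically, since even exact infinite divisibility of all
one-dimensional projections does not imply that of the vector~\cite{DT}. (It
does for $\mathbb Z^d$-valued vectors, as Berger and Lindner~\cite{BL} showed.)
This leads to our question, which we have not found in the literature:
\emph{does \eqref{slab} suffice for a dimension-free approximation by one
infinitely divisible law, and what is the rate?}

\section{Main results}
For a random vector $\xi$, let $e(\xi)$ be the sum of a Poisson number, with
mean one, of independent copies of $\xi$. Different vectors of this form are
always taken independent.

\begin{theorem}\label{upper}
Let \eqref{slab} hold with $\tau>0$ and $q\in[0,1]$. There are points
$a_i\in\R^d$, each determined by $q,\tau$ and the law of $\xi_i$, such that
$\eta_0:=\sum_{i=1}^n[a_i+e(\xi_i-a_i)]$ satisfies
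\begin{equation}\label{main}
 \pi_{\lambda,m}(S,\eta_0)\le
 c_m\Big(q+\sqrt q\,\frac\tau\lambda+\exp(-\varepsilon_m\lambda/\tau)\Big)
\end{equation}
for all $m\ge1$ and $\lambda>0$.
\end{theorem}

The new term decreases only like $\tau/\lambda$. No other choice of the
infinitely divisible law can reduce it.

\begin{theorem}\label{lower}
For any $q\in(0,1]$ and $\tau,\lambda>0$ there exist $n=d$ and identically
distributed $\xi_1,\dots,\xi_n\in\R^d$ satisfying \eqref{slab} such that
\[
 \inf_{\eta\in\mathfrak D_d}L_{\lambda,1}(S,\eta)\ge
 c\min\Big\{1,\sqrt q\,\frac\tau\lambda\Big\}.
\]
\end{theorem}

\begin{corollary}\label{rate}
Let $\Delta_m(q,\tau)$ be the supremum of
$\inf_{\eta\in\mathfrak D_d}\pi_m(S,\eta)$ over all $d$, all $n$ and all
summands satisfying \eqref{slab}. For $q,\tau\in(0,1]$,
\[
 c\,q^{1/4}\tau^{1/2}\le\Delta_m(q,\tau)\le
 c_m\big(q+q^{1/4}\tau^{1/2}+\tau(|\log\tau|+1)\big).
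\]
In particular, $c\,\tau^{3/4}\le\Delta_m(\tau,\tau)\le c_m\tau^{3/4}$. The same
holds with $L_m$ in place of $\pi_m$.
\end{corollary}

The other two terms of the upper bound are those of~\eqref{za}, and are needed
already for $d=1$.

\begin{remark}\label{mixed}
Suppose that the law of $\xi_i$ is a mixture $(1-p_i)U_i+p_iV_i$ with
$p_i\le p$, and that only the $U_i$ satisfy~\eqref{slab}. Our proof then
gives~\eqref{main} with $c_mp$ added to the right-hand side. The case $q=0$ of
this statement is~\eqref{gzz}.
\end{remark}

The question makes sense for any norm on $\R^d$: in~\eqref{poly}
and~\eqref{slab} one normalizes the functionals by $\|t\|_*=1$, where
$\|\cdot\|_*$ is the dual norm. Among the $\ell_s$-norms, the Euclidean one
turns out to be the borderline case.

\begin{theorem}\label{norms}
Let $\R^d$ carry the $\ell_s$-norm.
\begin{enumerate}
\item[(a)] For $1\le s\le2$, Theorem~\ref{upper} holds with $L_{\lambda,m}$ in
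place of $\pi_{\lambda,m}$, the constants depending on $m$ only.
\item[(b)] For $2<s\le\infty$, $q\in(0,1]$ and $\tau,\lambda>0$ there exist
$n=d$ and identically distributed summands satisfying \eqref{slab} such that
$\inf_{\eta\in\mathfrak D_d}L_{\lambda,1}(S,\eta)\ge c$.
\end{enumerate}
\end{theorem}

For comparison, the qualitative accompanying laws theorem, in which the
summands are negligible in norm, holds exactly in the Banach spaces of finite
cotype~\cite{AGMZ}, and so in $\ell_s$ for every $s<\infty$.

The theorems will be deduced from three propositions. The first difficulty is
to find the $a_i$, because the centers of the intervals in~\eqref{slab} need
not depend linearly on $t$.

\begin{proposition}\label{center}
There is an absolute constant $C_0$ with the following property. Let $\R^d$
carry the $\ell_s$-norm, $1\le s\le2$, and let $\xi$ satisfy \eqref{slab} with
$\tau>0$ and $q\le1/48$. Then there is a Borel set $G$ such that
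$\P[\xi\notin G]\le24q$, the mean $a:=\E[\xi\mid\xi\in G]$ exists, and
\[
 \P\big[\xi\in G,\ |\ip{\xi-a}t|>u\big]\le q\,(C_0\tau/u)^2
 \qquad\text{for }\|t\|_*=1,\ u\ge C_0\tau .
\]
\end{proposition}

This is a quantitative, shift-invariant variant of the factorization theorems
of Nikishin~\cite{N} and Maurey~\cite{M}, see also Pisier~\cite{P}. The
exhaustion and extrapolation arguments in its proof come from that theory.

After projection to $\R^m$, the $a_i$ differ from the truncated means required
in Zaitsev's theorem. The second proposition estimates the price of this.

\begin{proposition}\label{recenter}
Let $\xi_1,\dots,\xi_n\in\R^m$ be independent with laws $F_i$, and let $\tau>0$.
Suppose that there are measures $0\le\mu_i\le F_i$ such that
\[
 \mu_i(\R^m)\ge1-p,\qquad \mu_i(|x|>u)\le q\tau^2/u^2\quad(u\ge\tau),
 \qquad\int x\,d\mu_i=0 .
\]
Then, for all $\lambda>0$,
\[
 L_\lambda\Big(S,\sum_{i=1}^ne(\xi_i)\Big)\le
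 c_m\Big(p+q+\sqrt q\,\frac\tau\lambda+\exp(-\varepsilon_m\lambda/\tau)\Big).
\]
\end{proposition}

Accompanying laws without the proper centering were studied by G\"otze and
Zaitsev~\cite{GZ04,GZ17}, and we use their coupling of differently centered
laws. The discrepancy in that coupling may grow with $n$. To obtain a uniform
bound without logarithmic losses, we move the centers one dyadic scale at a
time.

Both lower bounds come from the multinomial distribution. Write
$x_B:=\sum_{j\in B}x_j$, and let $N:=e_{J_1}+\dots+e_{J_n}$, where the $J_i$ are
independent and uniform on $\{1,\dots,n\}$.

\begin{proposition}\label{multi}
There is an absolute constant $\delta\in(0,1)$ with the following property. Let
$k\ge1$ be an integer, let $n\ge6k^3$ be a multiple of $k$, and put
$u:=\delta\sqrt{k/n}$. Then no $Y\in\mathfrak D_n$ satisfies all of the
conditions
\begin{enumerate}
\item[(i)] $L_u(N_j,Y_j)\le\delta$ for all $j$;
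\item[(ii)] $L_{\delta\sqrt n}(\ip Nf,\ip Yf)\le\delta$ for all $f\in\{-1,1\}^n$;
\item[(iii)] $L_{u\sqrt k}(N_B,Y_B)\le\delta/\sqrt k$ for all sets $B$ of $k$
indices.
\end{enumerate}
\end{proposition}

\begin{remark}
By Arak's theorem on identically distributed summands (see~\cite{AZ}), every
one-dimensional projection of $N$ is within uniform distance $Cn^{-2/3}$ of
$\mathfrak D_1$. Yet by the case $k=1$, for $n\ge6$ the probabilities which $N$
and any $Y\in\mathfrak D_n$ assign to some half-space differ by more than
$\delta$. Thus Kolmogorov's \emph{first} uniform limit theorem has no
dimension-free version, even for half-spaces.
\end{remark}

The propositions are proved in Sections~\ref{s:center}--\ref{s:multi}.

\section{Remarks on infinitely divisible distributions}
We need Zaitsev's theorem~\cite{Z89} in the following form, see
also~\cite[Lemma~4.1]{GZZ}.

\begin{lemma}\label{zaitsev}
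Let the independent vectors $\xi_i\in\R^m$ have laws $(1-p_i)U_i+p_iV_i$, where
$p_i\le p$, the distributions $V_i$ are arbitrary, and $U_i$ is a distribution
on $\{|x|\le\tau\}$ with mean $b_i$. Then, for all $\lambda>0$,
\[
 L_\lambda\Big(S,\sum_{i=1}^n[b_i+e(\xi_i-b_i)]\Big)\le
 c_m\big(p+\exp(-\varepsilon_m\lambda/\tau)\big).
\]
\end{lemma}

The next lemma converts concentration into information about the L\'evy
measure.

\begin{lemma}\label{id}
Let $Z\in\mathfrak D_1$ have Gaussian variance $\sigma^2$ and L\'evy measure
$\kappa$. Let $h>0$, $y\in\R$ and $0<\beta\le1/128$.
\begin{enumerate}
\item[(a)] $\sigma^2+\int\min\{x^2,h^2\}\,d\kappa\le Ch^2/Q(Z;h)^2$.
\item[(b)] If $\P[Z<y]\le\beta$ and $\P[Z\le y+h]\ge1/4$, then
$\kappa(x<-h)\le16\beta$.
\item[(c)] If $\P[|Z-y|\le h]\ge1-\beta$, then $\kappa(|x|>2h)\le32\beta$ and
$\int\min\{x^2,4h^2\}\,d\kappa\le Ch^2$.
\end{enumerate}
\end{lemma}

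\begin{proof}
Part (a) is the classical concentration inequality of Le Cam and Esseen,
see~\cite[Chapter~III]{Pe}. If (b) fails, write $Z=Z_1+Z_2$ with independent
terms, where $Z_2$ is compound Poisson with total intensity $16\beta\le1/8$ and
all jumps less than $-h$. Then $\P[Z_1\le y+h]\ge1/8$, so
$\P[Z<y]\ge(1-e^{-16\beta})/8>\beta$, a contradiction. Part (c) follows from
(b), applied to $\pm Z$, and from (a).
\end{proof}

\section{Proof of Theorems~\ref{upper}--\ref{norms}}
\begin{proof}[Proof of Theorems~\ref{upper} and~\ref{norms}(a)]
For $q>1/48$ the bound is trivial. Otherwise take $G_i$ and $a_i$ from
Proposition~\ref{center}. Given a polyhedron~\eqref{poly}, we follow~\cite{GZZ}
and use the map $Ax:=(\ip x{t_1},\dots,\ip x{t_m})$. The sets $P$ and
$P_\lambda$ are the preimages of an orthant and of its shift by
$(\lambda,\dots,\lambda)$, so it suffices to bound $L_\lambda(AS,A\eta_0)$.

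Put $\mu_i(\cdot):=\P[\xi_i\in G_i,\ A(\xi_i-a_i)\in\cdot\,]$. This measure has
mass at least $1-24q$ and mean zero. For $u\ge C_0m\tau$, the union bound gives
\[
 \mu_i(|x|>u)\le mq\,(C_0\tau\sqrt m/u)^2=q\,(C_0m\tau/u)^2 .
\]
Apply Proposition~\ref{recenter} to the vectors $A(\xi_i-a_i)$, with $24q$ and
$C_0m\tau$ in place of $p$ and $\tau$. This proves the bound for
$L_{\lambda,m}$. In the Euclidean case, \eqref{comp} transfers it to
$\pi_{\lambda,m}$. For Remark~\ref{mixed}, construct $a_i$ and $\mu_i$ from
$U_i$, and multiply $\mu_i$ by $1-p_i$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{lower} and~\ref{norms}(b)]
Let $2\le s\le\infty$ and let $r\in[1,2]$ be the conjugate exponent. Take $d=n$
and
\[
 \xi_i:=Me_{J_i},\qquad M:=\tau(qn)^{1/r}.
\]
If $\|t\|_r=1$, then $\E|\ip{\xi_i}t|^r=q\tau^r$, so \eqref{slab} holds. For
$\eta\in\mathfrak D_n$, $Y:=\eta/M$ and $f\ne0$ we have
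\begin{equation}\label{scale}
 L_{\lambda\|f\|_r/M}(\ip Nf,\ip Yf)\le L_{\lambda,1}(S,\eta).
\end{equation}

If $r=2$, choose $k:=\lceil\lambda^2/(\delta^2q\tau^2)\rceil$ and $n:=6k^3$.
Then $\lambda/M\le u\le\delta$. By~\eqref{scale}, the inequality
$L_{\lambda,1}(S,\eta)\le\delta/\sqrt k$ would imply (i)--(iii) of
Proposition~\ref{multi}. Hence
$L_{\lambda,1}(S,\eta)>\delta/\sqrt k\ge c\min\{1,\sqrt q\,\tau/\lambda\}$.

If $r<2$, choose $k:=1$ and $n\ge6$ so large that $\lambda/M\le\delta/\sqrt n$
and $\lambda n^{1/r}/M\le\delta\sqrt n$. The same reasoning gives
$L_{\lambda,1}(S,\eta)>\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rate}]
Let $\lambda$ be a sufficiently large multiple, depending on $m$, of
$q+q^{1/4}\tau^{1/2}+\tau(|\log\tau|+1)$. Then the right-hand side
of~\eqref{main} is at most $\lambda$. If instead $\lambda$ is a sufficiently
small absolute multiple of $q^{1/4}\tau^{1/2}$, the lower bound of
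Theorem~\ref{lower} exceeds $\lambda$. It remains to use $L_1\le L_m\le\pi_m$,
where $L_1$ is the distance $L_m$ with $m=1$.
\end{proof}

\section{Proof of Proposition~\ref{center}}\label{s:center}
The only property of the norm we use is Orlicz's inequality
\begin{equation}\label{orlicz}
 \Big(\sum_k\|x_k\|^2\Big)^{1/2}\le2\max_{\pm}\Big\|\sum_k\pm x_k\Big\|
 =2\sup_{\|t\|_*\le1}\sum_k|\ip{x_k}t| ,
\end{equation}
which for $1\le s\le2$ follows from the inequalities of Khinchin and Minkowski.

Rescale so that $\tau=1/2$. Let $\xi'$ be an independent copy of $\xi$, and let
$\mu$ be the law of $\xi-\xi'$. Below, $t$ runs over the dual unit ball, and
$H_t:=\{x:|\ip xt|>1\}$. By assumption, $\mu(H_t)\le2q$. We first find a Borel
set $\Omega_*$ such that
\begin{equation}\label{sym}
 \mu(\Omega_*)\ge1-6q,\qquad\mu(\Omega_*\cap H_t)\le Cq\|t\|_*^2
 \quad\text{for all }t.
\end{equation}
For $q=0$ we may take $\Omega_*=\R^d$, so let $q>0$.

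\emph{Exhaustion.} Let a Borel set $\Omega$ and a function $w(t)\ge0$ be given.
Choose $t_1,t_2,\dots$ successively so that the sets
$A_k:=(\Omega\cap H_{t_k})\setminus\bigcup_{j<k}A_j$ satisfy
$\mu(A_k)>w(t_k)$. At each step make $\mu(A_k)$ at least half of its supremum
over such choices, and stop if there is no choice. Then
$\Omega':=\Omega\setminus\bigcup_kA_k$ satisfies
\[
 \mu(\Omega'\cap H_t)\le w(t)\quad\text{for all }t.
\]
Indeed, a violating $t$ would be available at every step, and there would be
infinitely many disjoint $A_k$ with $\mu(A_k)\ge\mu(\Omega'\cap H_t)/2>0$.

\emph{Step 1.} Apply the exhaustion to a ball $\Omega$ of measure at least
$1-q$, with $w(t)=8q\|t\|_*$. Since $\mu(A_k)\le2q$, we have
$\|t_k\|_*\le1/4$. Suppose that $\sum_{j<k}\|t_j\|_*\le1/2$. Then all the
vectors $t=\sum_{j\le k}\pm t_j$ lie in the dual unit ball. Each point of
$A_1\cup\dots\cup A_k$ belongs to $H_t$ for at least half of the choices of
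signs. Hence $\sum_{j\le k}\mu(A_j)\le4q$, which gives
$\sum_{j\le k}\|t_j\|_*\le1/2$. By induction, we obtain a bounded set $\Omega_0$
with
\[
 \mu(\Omega_0)\ge1-5q,\qquad\mu(\Omega_0\cap H_t)\le8q\|t\|_* .
\]

\emph{Step 2.} For a Borel set $\Omega\subset\Omega_0$ put
\[
 I=I(\Omega):=3+\frac1q\sup_t\int_{\Omega\cap H_t}|\ip xt|\,d\mu<\infty ,
\]
and apply the exhaustion with $w(t)=4I^4q\|t\|_*^2$. The vectors
$x_k:=\int_{A_k}x\operatorname{sgn}\ip x{t_k}\,d\mu$ satisfy
$\ip{x_k}{t_k}\ge\mu(A_k)$, and therefore $\|x_k\|^2\ge4I^4q\,\mu(A_k)$.
Suppose that $\sum_{j<k}\mu(A_j)\le q$. Then $\sum_{j\le k}\mu(A_j)\le3q$, so
$\sum_{j\le k}|\ip{x_j}t|\le qI$ for all $t$. Now \eqref{orlicz} gives
$\sum_{j\le k}\mu(A_j)\le q/I^2$. By induction,
$\mu(\Omega\setminus\Omega')\le q/I^2$. Moreover,
\[
 I(\Omega')\le5+\int_1^\infty\min\{8/u,\,4I^4/u^2\}\,du\le9+32\log I,
\]
which is at most $I/2$ when $I\ge500$. Starting from $\Omega_0$, repeat this
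operation until $I<500$, and then perform it once more. The total measure
removed is at most $q$, and the resulting set satisfies~\eqref{sym}.

\emph{Step 3.} Let $G:=\{x:\P[x-\xi'\notin\Omega_*]\le1/4\}$. By Markov's
inequality, $\P[\xi\notin G]\le24q\le1/2$. Let $\|t\|_*=1$, let $y$ be a median
of $\ip\xi t$, and let $u\ge1$. If $x\in G$ and $|\ip xt-y|>u$, then
$x-\xi'\in\Omega_*\cap H_{t/u}$ with probability at least $1/2-1/4$.
Consequently,
\[
 \P\big[\xi\in G,\ |\ip\xi t-y|>u\big]\le4\mu(\Omega_*\cap H_{t/u})\le Cq/u^2 .
\]
Integration in $u$ shows that $a$ exists and that $|\ip at-y|\le C$. The last
display, with $u/2$ in place of $u$, now gives the assertion for all $u$ larger
than an absolute constant. \qed

\section{Proof of Proposition~\ref{recenter}}\label{s:recenter}
It is enough to bound $L_{2\lambda}$, assuming that $p+q\le1/4$ and
$\lambda\ge\tau$. For $\tau\le h\le\infty$, let $\mu_i^h$ be the restriction of
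$\mu_i$ to $\{|x|\le h\}$. Denote its mass by $w_i^h$ and its barycenter by
$b_i^h$. Then $w_i^h\ge1-p-q\ge1/2$, $b_i^\infty=0$, and
\[
 |b_i^h|\le2\int_{|x|>h}|x|\,d\mu_i\le4q\tau^2/h\le\tau .
\]
For $h<H$, the definition of the barycenter gives
\begin{equation}\label{bary}
 b_i^H-b_i^h=\frac1{w_i^H}\int_{h<|x|\le H}(x-b_i^h)\,d\mu_i
 =\frac1{w_i^h}\int_{h<|x|\le H}(x-b_i^H)\,d\mu_i .
\end{equation}
Put $T^h:=\sum_i[b_i^h+e(\xi_i-b_i^h)]$. By Lemma~\ref{zaitsev},
\begin{equation}\label{start}
 L_\lambda(S,T^\tau)\le c_m\big(p+q+\exp(-\varepsilon_m\lambda/\tau)\big).
\end{equation}
It remains to pass from $T^\tau$ to $T^\infty$.

Take Poisson variables $\nu_i$ with mean $1/2$ and copies $\xi_i^{(l)}$ of
$\xi_i$, all independent, and set
\[
 W^h:=\sum_i\Big[\tfrac12b_i^h+\sum_{l\le\nu_i}(\xi_i^{(l)}-b_i^h)\Big].
\]
The vector $T^h$ is distributed as the sum of two independent copies of $W^h$,
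and
\begin{equation}\label{couple}
 W^h-W^H=\sum_i(\nu_i-\tfrac12)(b_i^H-b_i^h).
\end{equation}
For a bounded function $f$ put $f_r(x):=\E f(x+W^r)$. Replacing the two copies
one at a time, we get
\begin{equation}\label{half}
 |\E f(T^h)-\E f(T^H)|\le\sum_{r\in\{h,H\}}|\E f_r(W^h)-\E f_r(W^H)| .
\end{equation}
We estimate the right-hand side in two ways.

\begin{lemma}\label{first}
Let $\tau\le h\le\lambda$ and $h<H\le\infty$. Let $f$ be a bounded smooth
function such that, for every random vector $W\in\R^m$ and every $j$,
\begin{equation}\label{alpha}
 |\E\partial_jf(W)|\le\alpha\lambda^{-1}Q(W_j;\lambda).
\end{equation}
Then $|\E f(T^h)-\E f(T^H)|\le c_m\alpha\sqrt q\,\tau/h$.
\end{lemma}

\begin{proof}
Fix $r\in\{h,H\}$ and a coordinate $j$. Put
\[
 \gamma_i^2:=\E\min\{(\xi_{ij}-b_{ij}^r)^2,h^2\},\qquad
 \gamma^2:=\sum_i\gamma_i^2 .
\]
Lemma~\ref{id}(a) gives $\gamma\,Q(W_j^r;\lambda)\le C\lambda$, so
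$\gamma\sup|\partial_jf_r|\le C\alpha$.

Next we estimate the integral of $|x_j-b_{ij}^r|$ with respect to $\mu_i$ over
$\{|x|>h\}$. By the Cauchy--Schwarz inequality, the part where
$|x_j-b_{ij}^r|\le h$ contributes at most $\sqrt q\,\tau\gamma_i/h$. The
remaining set $E$ satisfies $\mu_i(E)\le\min\{q,\gamma_i^2/h^2\}$, and it
contributes at most
\[
 2\int_E|x|\,d\mu_i\le2\int_0^\infty\min\{\mu_i(E),q\tau^2/u^2\}\,du
 =4\tau\sqrt{q\mu_i(E)}\le4\sqrt q\,\tau\gamma_i/h .
\]
Thus $|b_{ij}^H-b_{ij}^h|\le10\sqrt q\,\tau\gamma_i/h$ by~\eqref{bary}.
Computing the variance in~\eqref{couple}, we obtain
$\E|W_j^h-W_j^H|\le10\sqrt q\,\tau\gamma/h$. Multiply by
$\sup|\partial_jf_r|$, sum over $j$, and use~\eqref{half}.
\end{proof}

Fix a real even Schwartz function $K$ on $\R^m$ with integral one, whose Fourier
transform $\widehat K$ vanishes outside the unit ball. Let
$K_h(x):=h^{-m}K(x/h)$.

\begin{lemma}\label{second}
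If $\tau\le h<\infty$ and $f=g*K_h$ with $|g|\le1$, then
\[
 |\E f(T^h)-\E f(T^{2h})|\le c_m(p+q)\tau/h .
\]
\end{lemma}

\begin{proof}
Fix $r\in\{h,2h\}$ and write $\phi:=f_r$. Let $\kappa$ be half the sum of the
images of the measures $\mu_i^{2h}$ under the maps $x\mapsto x-b_i^r$. It is
supported in $\{|x|\le3h\}$. Within this proof we use the norm
\[
 \|y\|:=|My|,\qquad
 M:=\Big(h^2\,\mathrm{Id}+2\int xx^{\mathsf T}d\kappa\Big)^{-1/2}.
\]
Then $\|y\|\le|y|/h$, and the numbers
$v_i^2:=\int\|x-b_i^r\|^2\,d\mu_i^{2h}$ satisfy $\sum_iv_i^2\le m$.

We claim that
\begin{equation}\label{deriv}
 |D^k\phi(x)[y_1,\dots,y_k]|\le c_m\|y_1\|\cdots\|y_k\|,\qquad k=1,2,3.
\end{equation}
Write $W^r=Y+Y'$ with independent terms, where $Y$ is the centered compound
Poisson vector with L\'evy measure $\kappa$. Convolve the law of $Y$ with $K_h$
and take the image under $M$. The resulting signed density $\rho$ has Fourier
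transform $\widehat K(hMz)e^{\psi(z)}$, where
\[
 \psi(z)=\int\big(e^{\mathrm i\ip z{Mx}}-1-\mathrm i\ip z{Mx}\big)\,d\kappa(x).
\]
On the support of the first factor we have $|hMz|\le1$, and hence
$|\ip z{Mx}|\le3$ for $\kappa$-almost all $x$. Since $1-\cos y\ge y^2/5$ for
$|y|\le3$, on this support
\[
 \operatorname{Re}\psi(z)\le-(|z|^2-|hMz|^2)/10\le-(|z|^2-1)/10 .
\]
Further, $hM$ is a contraction, $|Mx|\le3$ on the support of $\kappa$, and
$\int|Mx|^2d\kappa\le m$. So every partial derivative of $\psi$ of positive
order is at most $1+|z|$ in modulus, up to a factor depending only on $m$ and
the order. Each Schwartz seminorm of $\widehat\rho$, and thus of $\rho$, is
therefore bounded in terms of $m$ only. The function $\phi(M^{-1}\cdot)$ is the
convolution of $\rho(-\,\cdot)$ with a function bounded by one. This
proves~\eqref{deriv}.

Put $\beta_i:=b_i^{2h}-b_i^h$. From~\eqref{bary} we have the two estimates
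\begin{equation}\label{beta}
 \|\beta_i\|\le2\sqrt q\,(\tau/h)\,v_i,\qquad\|\beta_i\|\le6q\tau^2/h^2 .
\end{equation}
Split the Poisson points $\xi_i^{(l)}$, $l\le\nu_i$, into two independent
families with intensities $\mu_i^h/2$ and $(F_i-\mu_i^h)/2$. Let $\nu_i'$ and
$\nu_i''$ be their sizes. Let $X$ be the sum of the terms $\xi_i^{(l)}-b_i^h$
over all the first families, and put
\[
 Z:=W^h-X,\quad X':=X-\sum_i(\nu_i'-\E\nu_i')\beta_i,\quad
 R:=\sum_i(\nu_i''-\E\nu_i'')\beta_i .
\]
Then $Z$ is independent of $(X,X')$, and $W^{2h}=X'+Z-R$ by~\eqref{couple}. Since
\[
 \E\|R\|^2\le(p+q)\sum_i\|\beta_i\|^2\le4m(p+q)q\tau^2/h^2,
\]
dropping $R$ changes $\E\phi(W^{2h})$ by at most $c_m(p+q)\tau/h$.

Let $X_\theta,X'_\theta$ be independent L\'evy processes, independent of $Z$,
distributed at time one as $X$ and $X'$. Differentiating
$\E\phi(X_{1-\theta}+X'_\theta+Z)$ in $\theta$, we see that
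$|\E\phi(X'+Z)-\E\phi(X+Z)|$ is bounded by the supremum norm of the difference
of their generators applied to $\phi$. At a point $y$ this difference equals
\[
 \frac12\sum_i\int\big(\phi(y+z-\beta_i)-\phi(y+z)+D\phi(y)[\beta_i]\big)\,
 d\mu_i^h(x),\qquad z=x-b_i^h .
\]
By~\eqref{deriv}, the integrand differs from $-D^2\phi(y)[z,\beta_i]$ by at most
$c_m(\|\beta_i\|^2+\|\beta_i\|\,\|z\|^2)$. As $b_i^h$ is the barycenter of
$\mu_i^h$, we have $\int z\,d\mu_i^h=0$ and $\int\|z\|^2d\mu_i^h\le v_i^2$.
By~\eqref{beta}, the whole expression is at most $c_mq\tau^2/h^2$ in modulus.
Together with~\eqref{half}, this proves the lemma.
\end{proof}

Now fix a smooth function $\chi:\R\to[0,1]$ equal to one on $(-\infty,0]$ and
to zero on $[1,\infty)$. For $z\in\R^m$ let
$g(x):=\prod_j\chi((x_j-z_j)/\lambda)$. The function $\partial_jg$ and all its
derivatives vanish outside the slab $z_j\le x_j\le z_j+\lambda$. In particular,
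$g$ satisfies~\eqref{alpha} with $\alpha=C$. Since $K$ is even,
\[
 \partial_j(g-g*K_h)(x)=-\int\!\!\int_0^1(1-\theta)\,
 D^2\partial_jg(x+\theta y)[y,y]\,d\theta\,K_h(y)\,dy ,
\]
so $g-g*K_h$ satisfies~\eqref{alpha} with $\alpha=c_mh^2/\lambda^2$. For
$\tau\le h\le\lambda$, the two lemmas give
\[
 |\E g(T^h)-\E g(T^{2h})|\le
 c_m\Big((p+q)\frac\tau h+\sqrt q\,\frac{\tau h}{\lambda^2}\Big).
\]
Choose $l\ge0$ with $h_*:=2^l\tau\in(\lambda/2,\lambda]$ and sum these bounds
over $h=2^k\tau$, $0\le k<l$. Then apply Lemma~\ref{first} to $g$ with $h=h_*$
and $H=\infty$. The result is
\[
 |\E g(T^\tau)-\E g(T^\infty)|\le c_m\big(p+q+\sqrt q\,\tau/\lambda\big).
\]
Since $z$ is arbitrary, $L_\lambda(T^\tau,T^\infty)$ obeys the same bound.
Finally,
$L_{2\lambda}(S,T^\infty)\le L_\lambda(S,T^\tau)+L_\lambda(T^\tau,T^\infty)$,
and \eqref{start} completes the proof. \qed

\section{Proof of Proposition~\ref{multi}}\label{s:multi}
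The idea is as follows. To imitate the coordinates of $N$, the vector $Y$ needs
jumps with sizable positive entries. The sum of the coordinates of $N$ is
constant, so these entries must be compensated within each jump, and only very
small entries are available for that. Over a block $B$ the small entries add up
to a noise which pushes $Y_B$ away from the integers.

Suppose that $Y$ satisfies (i)--(iii). Let $\nu$ be its L\'evy measure, and let
$\sigma_j^2$ be the Gaussian variance of $Y_j$. We take $\delta$ sufficiently
small; the constants $c,C$ below do not depend on it. Note that $ku\le\delta$.
We repeatedly use the following consequence of the definition: if
$L_h(Z,Z')\le\beta$, then for every closed interval $I$,
\begin{equation}\label{interval}
 \P[\operatorname{dist}(Z',I)\le h]\ge\P[Z\in I]-2\beta .
\end{equation}

\emph{Step 1: coordinates.} We have $1/3\le\P[N_j=0]\le1/e$. By (i),
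\[
 \P[Y_j<-u]\le2\delta,\qquad\P[|Y_j|\le u]\ge1/4,\qquad\P[Y_j\ge1-u]\ge1/4 .
\]
Parts (a) and (b) of Lemma~\ref{id} give
\begin{equation}\label{coord}
 \sigma_j^2+\int\min\{x_j^2,4u^2\}\,d\nu\le Cu^2,\qquad
 \nu(x_j<-2u)\le32\delta .
\end{equation}
In particular, $\nu(|x_j|>2u)\le C$. Put
$\omega_j:=\sigma_j^2+\int\min\{x_j^2,1\}\,d\nu$. Discarding the jumps of $Y_j$
of modulus greater than one and using Chebyshev's inequality, we get
$Q(Y_j;1/4)\ge1-17\omega_j$. But $Q(Y_j;1/4)\le3/4$, so $\omega_j\ge1/68$.
By~\eqref{coord},
\begin{equation}\label{positive}
 \int_{x_j>2u}\min\{x_j,1\}\,d\nu\ge\frac1{68}-C\delta\ge\frac1{100}.
\end{equation}

\emph{Step 2: signs.} For $f\in\{-1,1\}^n$, the variance of $\ip Nf$ is at most
$n$. By (ii), $\ip Yf$ lies within $1001\sqrt n$ of a constant with probability
at least $1-2\cdot10^{-6}$. Put $R:=2002\sqrt n$. Lemma~\ref{id}(c) gives
\[
 \nu(|\ip xf|>R)\le64\cdot10^{-6},\qquad\int\min\{\ip xf^2,R^2\}\,d\nu\le Cn .
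\]
By the Paley--Zygmund inequality, $|\ip xf|\ge|x|/2$ for a proportion at least
$3/16$ of all $f$. Averaging over $f$, we find that
\[
 \nu(|x|>2R)\le10^{-3},\qquad\int_{|x|\le2R}|x|^2\,d\nu\le Cn .
\]
Let $\Sigma(x):=\sum_jx_j$. Since $\Sigma(N)=n$, condition (ii) and
Lemma~\ref{id}(c) also give
\[
 \nu(|\Sigma(x)|>2\delta\sqrt n)\le64\delta,\qquad
 \int_{|\Sigma(x)|\le2\delta\sqrt n}\Sigma(x)^2\,d\nu\le C\delta^2n .
\]

\emph{Step 3: compensation.} Consider the set of jumps
\[
 \Gamma:=\{x:\ |x|\le2R,\ |\Sigma(x)|\le2\delta\sqrt n,\ \max_jx_j>2u\}.
\]
By Step 1, $\nu(\Gamma)\le Cn$. The first two conditions in the definition
exclude a set of measure at most $10^{-3}+64\delta$. Hence \eqref{positive}
yields
\[
 \int_\Gamma\sum_jx_j\mathbf 1\{x_j>2u\}\,d\nu\ge\frac n{200}.
\]
On the other hand, the Cauchy--Schwarz inequality, \eqref{coord} and Step 2 give
\[
 \int_\Gamma\sum_j|x_j|\mathbf 1\{x_j<-2u\}\,d\nu\le C\sqrt\delta\,n,\qquad
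 \int_\Gamma|\Sigma(x)|\,d\nu\le C\delta n .
\]
Therefore the small entries $x_j^0:=x_j\mathbf 1\{|x_j|\le2u\}$ satisfy
\begin{equation}\label{small}
 \int_\Gamma|\Sigma(x^0)|\,d\nu\ge\frac n{400}.
\end{equation}

\emph{Step 4: blocks.} Let $B$ be a set of $k$ indices, and put
$v:=u\sqrt k=\delta k/\sqrt n\le\delta$. The variable $N_B$ has mean $k$ and
variance at most $k$. With probability at least $15/16$ it is one of the at most
$9\sqrt k$ integers in $[k-4\sqrt k,k+4\sqrt k]$. Applying (iii)
and~\eqref{interval} to each of these integers separately, we obtain
\[
 \P[\operatorname{dist}(Y_B,\mathbb Z)\le v]\ge15/16-18\delta\ge7/8 .
\]
Thus $\E\cos(2\pi lY_B)\ge5/16$ for all integers
$1\le l\le l_0:=\lfloor1/(6v)\rfloor$. By the L\'evy--Khinchin formula,
$\int(1-\cos2\pi lx_B)\,d\nu\le\log(16/5)$. Average over $l$ and use the standard
estimate for the Dirichlet kernel,
\[
 \frac1{l_0}\sum_{l=1}^{l_0}(1-\cos2\pi lz)\ge c\min\{l_0^2z^2,1\},
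 \qquad|z|\le1/2 .
\]
This gives
\begin{equation}\label{block}
 \int_{|x_B|\le1/2}\min\{x_B^2,v^2\}\,d\nu\le Cv^2 .
\end{equation}

Let $E_B$ be the set of $x$ for which either $|x_j|>2u$ for some $j\in B$, or
$v<|x_B|\le1/2$. By Step 1 and~\eqref{block}, $\nu(E_B)\le Ck$. We always have
$|x_B^0|\le2ku\le2\delta$. Outside $E_B$ we have $x_B^0=x_B$, and hence
$|x_B|\le v$. Using~\eqref{block} once more,
\[
 \int_\Gamma|x_B^0|\,d\nu\le2\delta\,\nu(E_B)+\big(\nu(\Gamma)\,Cv^2\big)^{1/2}
 \le C\delta k .
\]
Summing over a partition of the indices into $n/k$ blocks, we get
$\int_\Gamma|\Sigma(x^0)|\,d\nu\le C\delta n$. For small $\delta$ this
contradicts~\eqref{small}. \qed

\end{document}
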